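# On the Completeness of the Four Reasoning Patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

Why are four reasoning patterns enough to account for the decisions that agents care about? Pfeffer and Gal (2007) proved that in a finite Multi-Agent Influence Diagram, when agents play well-distinguishing (WD) strategies, every such decision exhibits direct effect, manipulation, signaling or revealing/denying. Their proof is an induction on an elimination order, with a second process of edge deletion inside each step. We give a direct proof that needs neither. It works in a single graph, formed by the edges that WD strategies actually use, and reads the pattern off that graph. We also show that the theorem still holds when the WD restrictions are waived at impossible observations, and that the weak converse stated by Pfeffer and Gal fails on a six-node diagram.

## Introduction

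If an agent cares which action it takes, what must the graph of the game look like? Pfeffer and Gal (2007) answered this question for finite Multi-Agent Influence Diagrams (MAIDs). They call a decision *motivated* if its choice can change its owner's expected utility, and *effective* if it exhibits one of four patterns of paths. Their main theorem (their Theorem 6) says that a decision motivated with respect to WD strategies is effective. The theorem underlies the simplification algorithm of Antos and Pfeffer (2008), who quote it without reproving it. We know of no proof other than the original.

The difficulty is that effectiveness is circular: the patterns for one decision require other decisions to be effective. The original proof follows an algorithm that discards decisions one at a time, and shows by induction and contradiction that each is unmotivated. Signaling makes the inductive step delicate. When one candidate signal is ruled out and its edges are severed, another may remain. The proof therefore needs an inner process that repeatedly chooses a new signal, severs more edges, and is shown to terminate.

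We avoid both processes. The effective decisions are the largest self-consistent set, so it suffices to show that *the motivated decisions are themselves self-consistent*. We look for their patterns in one fixed graph $H$, which keeps an edge into a decision only if some WD strategy uses it. In $H$, whatever feeds into a decision has an unblocked path to that decision's utility. One application of this fact supplies the path that determines the pattern. If that path describes a signal, a second application shows that the sender cares about the signal. No path is ever rejected or chosen again.

Several ingredients are borrowed. The reduction to a self-consistent set is the usual principle for greatest fixed points (Tarski 1955). Testing an observation by d-separation from the utility nodes comes from work on requisite information (Shachter 1998; Lauritzen & Nilsson 2001), developed for MAIDs by Milch and Koller (2008). Prefixing a directed path to an unblocked one, and sorting the result by its shape, are ideas from Pfeffer and Gal's proof, and we prove what we need of them. Our contribution is the choice of $H$ and the direct argument it permits. The only result we quote is the soundness of d-separation.

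The proof consists of Lemma 3, Lemma 5 and Theorem 6. A later section, on which the proof does not depend, treats impossible observations and the converse.

## Preliminaries

A MAID (Koller & Milch 2001) has a finite directed acyclic graph $G$ of chance, decision and utility nodes, each with finitely many values. Chance nodes carry conditional probability distributions (CPDs). Utility nodes are real-valued functions of their parents and have no children. As in Pfeffer and Gal's paper, an agent with several decisions is represented by several agents with the same utility. Thus agent $A$ has one decision $D_A$, and receives the sum of a set $\mathbf U_A$ of utility nodes.

Parents, ancestors and descendants refer to $G$ unless another graph is named. Every node is its own ancestor and descendant. We write $\mathbf F_A$ for the set consisting of $D_A$ and its parents, and $\mathbf W^X_{D_A}$ for the set of parents of $D_A$ that are not descendants of $X$.

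An *observation* $\mathbf q$ for $A$ assigns values to the parents of $D_A$. A *strategy* $\sigma_A$ maps observations to distributions over actions, and a profile $\boldsymbol\sigma$ of strategies turns the MAID into a Bayesian network. The intervention $\mathrm{Do}(d)$ replaces $\sigma_A$ by the constant action $d$. The expected utility of $A$ in the resulting network, given $\mathbf q$, is $\mathrm{EU}^{\boldsymbol\sigma}[A\mid \mathrm{Do}(d),\mathbf q]$. An inequality between two conditional expectations asserts in particular that both are defined.

A *path* has distinct nodes and may traverse edges in either direction. An interior node is a *V-node* if both of its path edges point into it, and a *∧-node* if both point out. A set $\mathbf Z$ *blocks* a path if some interior node is a V-node with no descendant in $\mathbf Z$, or is a non-V-node in $\mathbf Z$. Blocking is always evaluated in $G$. We use the soundness of d-separation (Verma & Pearl 1988; Geiger, Verma, & Pearl 1990) in the following form.

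> **(DS)** Let a distribution factorize over a graph $H$ obtained from $G$ by deleting edges, and let $\mathbf X,\mathbf Y,\mathbf Z$ be disjoint sets of nodes. If $\mathbf X$ and $\mathbf Y$ are dependent given $\mathbf Z$, then $H$ contains a path from $\mathbf X$ to $\mathbf Y$ that $\mathbf Z$ does not block.

The usual statement evaluates blocking in $H$. It implies (DS) because a descendant in $H$ is a descendant in $G$.

## Reasoning Patterns

Alice has a *direct effect* when her action reaches her utility without passing through another decision. In the other three patterns she acts through Bob, who has a reason to respond to her. In *manipulation*, her action changes his payoffs. In *signaling*, it carries information about an earlier variable that concerns them both. In *revealing/denying*, it changes what he can learn about something that concerns him.

These three cases correspond to the three shapes that a path from Alice's decision to Bob's utility can have. The path may be directed. It may be a *back-door* path, whose first edge points into her decision. Or it may be an *indirect front-door* path, whose first edge points out of her decision but which is not directed.

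## Motivation with Respect to Well-Distinguishing Strategies

Definitions 1, 2 and 4 restate the definitions that carry the same numbers in Pfeffer and Gal's paper.

**Definition 1:** $D_A$ is *motivated* with respect to a set $\boldsymbol\Sigma$ of profiles if, for some $\boldsymbol\sigma\in\boldsymbol\Sigma$, observation $\mathbf q$ and actions $d_1,d_2$,

$$\mathrm{EU}^{\boldsymbol\sigma}[A\mid \mathrm{Do}(d_1),\mathbf q]\ne \mathrm{EU}^{\boldsymbol\sigma}[A\mid \mathrm{Do}(d_2),\mathbf q].\tag{1}$$

**Definition 2:** A strategy $\sigma_A$ can make two kinds of *distinction*.

1. It makes the distinction $(\mathbf q_1,\mathbf q_2)$ if $\sigma_A(\mathbf q_1)\neq\sigma_A(\mathbf q_2)$. This distinction *matters in* $\boldsymbol\Sigma$ if, for some $\boldsymbol\sigma\in\boldsymbol\Sigma$ and action $d$,
$$\mathrm{EU}^{\boldsymbol\sigma}[A\mid \mathrm{Do}(d),\mathbf q_1]\ne \mathrm{EU}^{\boldsymbol\sigma}[A\mid \mathrm{Do}(d),\mathbf q_2].\tag{2}$$
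2. It makes the distinction $(\mathbf q,d_1,d_2)$ if $\sigma_A(\mathbf q)(d_1)\ne\sigma_A(\mathbf q)(d_2)$. This distinction *matters in* $\boldsymbol\Sigma$ if (1) holds for some $\boldsymbol\sigma\in\boldsymbol\Sigma$.

Let $\mathrm{WD}_0$ contain all profiles. Let $\mathrm{WD}_{k+1}$ contain the profiles in $\mathrm{WD}_k$ whose strategies make only distinctions that matter in $\mathrm{WD}_k$. Put $\mathrm{WD}=\bigcap_k\mathrm{WD}_k$. A *WD strategy* is a component of a profile in $\mathrm{WD}$.

**Lemma 3:** *Every distinction made by a WD strategy matters in* $\mathrm{WD}$.

**Proof:** The sets of distinctions that matter in $\mathrm{WD}_k$ are finite and decrease with $k$, so they are constant from some $n$ on. Hence $\mathrm{WD}_{n+1}=\mathrm{WD}_{n+2}=\dots=\mathrm{WD}$. The claim now follows from the definition of $\mathrm{WD}_{n+2}$. ∎

We turn to the patterns. Given a set $\mathbf S$ of decisions, a path is *$\mathbf S$-effective* if every decision on it, apart from its first node and its ∧-nodes, lies in $\mathbf S$. A path is *decision-free* if no interior node is a decision. The *key node* of a path is its first ∧-node.

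**Definition 4:** $D_A$ *has a pattern relative to* $\mathbf S$ in either of two situations. The first is:

1. **Direct effect.** A directed decision-free path leads from $D_A$ to $\mathbf U_A$.

In the second, there are a decision $D_B\in\mathbf S$, a directed decision-free path from $D_A$ to $D_B$, and a directed $\mathbf S$-effective path from $D_B$ to $\mathbf U_A$. In addition, there is an $\mathbf S$-effective path $\pi$ from $D_A$ to $\mathbf U_B$ of one of the following kinds:

2. **Manipulation.** $\pi$ is directed and avoids $D_B$.
3. **Signaling.** $\pi$ is a back-door path not blocked by $\{D_B\}\cup\mathbf W^{D_A}_{D_B}$, and its key node $K$ has an $\mathbf S$-effective path to $\mathbf U_A$ not blocked by $\{D_A\}\cup\mathbf W^K_{D_A}$.
4. **Revealing/denying.** $\pi$ is an indirect front-door path not blocked by $\{D_B\}\cup\mathbf W^{D_A}_{D_B}$.

The set $\mathbf S$ is *self-consistent* if each of its members has a pattern relative to $\mathbf S$. The *effective* decisions are the members of the largest self-consistent set.

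Enlarging $\mathbf S$ preserves patterns, so the union of all self-consistent sets is self-consistent. This union is also the output of Pfeffer and Gal's elimination algorithm, which never discards a member of a self-consistent set and stops at such a set.

Let $\mathbf M$ be the set of decisions motivated with respect to $\mathrm{WD}$. Say that a strategy for $D_A$ *uses* a parent $P$ if it distinguishes two observations that differ only at $P$. Define

> $H$ = the graph obtained from $G$ by deleting each edge $P\to D_A$ such that no WD strategy for $D_A$ uses $P$.

Changing the unused parents one at a time shows that a WD strategy depends only on the parents that remain in $H$. So the network of every WD profile, with or without an intervention $\mathrm{Do}(d)$, factorizes over $H$.

**Lemma 5:**

*(i) Every decision with a parent in $H$ belongs to $\mathbf M$.*

*(ii) If $D_A\in\mathbf M$, then $H$ contains a directed path from $D_A$ to $\mathbf U_A$.*

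*(iii) If $X\ne D_A$ is an ancestor of $D_A$ in $H$, then $H$ contains a path from $X$ to $\mathbf U_A$ not blocked by $\{D_A\}\cup\mathbf W^X_{D_A}$.*

**Proof:** (i) If $D_A\notin\mathbf M$, no distinction between its actions matters in $\mathrm{WD}$. By Lemma 3, its WD strategies are uniform at every observation, so they use no parent.

(ii) Under a WD profile, the joint distribution of $\mathbf U_A$ and the parents of $D_A$ is determined by the CPDs of their ancestors in $H$. If the path does not exist, $D_A$ is not among these ancestors. The distribution is then the same under every $\mathrm{Do}(d)$, and (1) cannot hold.

(iii) Take a directed path $X\to\dots\to P\to D_A$ in $H$, where possibly $X=P$. Some WD strategy uses $P$. By Lemma 3, (2) holds for some WD profile, some $d$, and two observations that differ only at $P$. In the network for this profile under $\mathrm{Do}(d)$, the node $D_A$ is constant, so $P$ and $\mathbf U_A$ are dependent given $\mathbf Z=\mathbf F_A\setminus\{P\}$. By (DS), $H$ contains a path $\tau$ from $P$ to $\mathbf U_A$ not blocked by $\mathbf Z$.

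Follow the directed path from $X$ until it first meets $\tau$, at $Y$ say, and continue along $\tau$ to $\mathbf U_A$. This gives a path in $H$. We check it against $\mathbf Z'=\{D_A\}\cup\mathbf W^X_{D_A}$, which is a subset of $\mathbf Z$ because $P$ descends from $X$.

- The nodes up to and including $Y$ are descendants of $X$ and proper ancestors of $D_A$. They lie outside $\mathbf Z'$ and have a descendant in it, so they cannot block.
- Each later interior node has the same two edges as on $\tau$. If it is not a V-node, it lies outside $\mathbf Z$, hence outside $\mathbf Z'$. If it is a V-node, it has a descendant in $\mathbf Z$, hence has the descendant $D_A\in\mathbf Z'$. ∎

**Theorem 6** (Pfeffer & Gal 2007)**:** *In a finite MAID, every decision motivated with respect to WD strategies is effective. In particular, this holds for every decision motivated with respect to WD equilibria.*

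**Proof:** We show that $\mathbf M$ is self-consistent. By Lemma 5(i), every path in $H$ that ends at a utility node is $\mathbf M$-effective.

Let $D_A\in\mathbf M$. By Lemma 5(ii), $H$ contains a directed path from $D_A$ to $\mathbf U_A$. If it is decision-free, we have direct effect. Otherwise let $D_B$ be its first interior decision, which lies in $\mathbf M$ by Lemma 5(i). Cutting the path at $D_B$ gives the two directed paths common to patterns 2–4. Lemma 5(iii), applied to the ancestor $D_A$ of $D_B$, gives a path $\pi$ in $H$ from $D_A$ to $\mathbf U_B$ not blocked by $\{D_B\}\cup\mathbf W^{D_A}_{D_B}$.

- If $\pi$ is directed, it avoids $D_B$, which would block it. This is manipulation.
- If $\pi$ is an indirect front-door path, this is revealing/denying.
- If $\pi$ is a back-door path, it has a key node $K$, since its last edge points into a utility node. It begins $D_A\leftarrow\dots\leftarrow K$, so $K$ is an ancestor of $D_A$ in $H$. Lemma 5(iii) gives a path in $H$ from $K$ to $\mathbf U_A$ not blocked by $\{D_A\}\cup\mathbf W^K_{D_A}$. This is signaling.

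So $\mathbf M$ is contained in the largest self-consistent set. The last assertion follows because WD equilibria are WD profiles. ∎

## Impossible Observations and the Converse

Call an observation *impossible* if it has probability zero under every profile. Definition 2, like the original, demands a justification for every distinction, even one involving an impossible observation. One might prefer to allow all such distinctions. Write $\mathrm{WD}'_k$ and $\mathrm{WD}'$ for the resulting, possibly larger, sets. The same argument covers them if $H$ is chosen by graphical pruning, in the manner of the work on requisite information cited above.

**Proposition 7:** *In a finite MAID, every decision motivated with respect to $\mathrm{WD}'$ is effective.*

**Proof:** Let $H_0=G$. Obtain $H_{k+1}$ from $G$ by deleting each edge $P\to D_A$ unless $H_k$ contains both a directed path from $D_A$ to $\mathbf U_A$ and a path from $P$ to $\mathbf U_A$ not blocked by $\mathbf F_A\setminus\{P\}$. These graphs decrease to a limit $H$. Now let $\mathbf M$ be the set of decisions $D_A$ with a directed path to $\mathbf U_A$ in $H$.

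Parts (i) and (ii) of Lemma 5 hold by construction. So does the existence of $\tau$, from which (iii) follows as before. The proof of Theorem 6 therefore shows that $\mathbf M$ is self-consistent. It remains to show that $\mathbf M$ contains the motivated decisions.

We claim that, on possible observations, each $\mathrm{WD}'_k$ strategy depends only on its parents in $H_k$. Behavior at impossible observations affects no distribution, so the claim implies that the networks of $\mathrm{WD}'_k$ profiles, with or without an intervention, factorize over $H_k$.

The case $k=0$ is trivial. Assume the claim for $k$, and let a $\mathrm{WD}'_{k+1}$ strategy $\sigma_A$ distinguish possible observations $\mathbf q_1,\mathbf q_2$. One of $\sigma_A(\mathbf q_1),\sigma_A(\mathbf q_2)$ is nonuniform, so $D_A$ is motivated with respect to $\mathrm{WD}'_k$. The argument for Lemma 5(ii) gives a directed path from $D_A$ to $\mathbf U_A$ in $H_k$. Let $\mathbf N$ be the set of parents at which $\mathbf q_1,\mathbf q_2$ differ. By (2) and (DS), $H_k$ contains a path from $\mathbf N$ to $\mathbf U_A$ not blocked by $\mathbf F_A\setminus\mathbf N$. The part starting at its last node $P\in\mathbf N$ is not blocked by $\mathbf F_A\setminus\{P\}$. Thus $\mathbf q_1,\mathbf q_2$ differ at a parent in $H_{k+1}$, which proves the claim.

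Networks of $\mathrm{WD}'$ profiles therefore factorize over $H$, and the argument for Lemma 5(ii) places every motivated decision in $\mathbf M$. ∎

Pfeffer and Gal also state a weak converse (their Theorem 7): an effective decision is motivated for some choice of parameters. This is false as stated, because a pattern may pass through an effective decision along an edge that the decision never uses.

**Proposition 8:** *There is a six-node MAID graph with an effective decision that is not motivated with respect to WD strategies for any parameter values.*

**Proof:** Take three agents $A,B,C$ and the edges

$$D_A\to D_B\to D_C\to U_A,\qquad D_A\to U_B,\qquad D_B\to U_B,\qquad D_C\to U_C.$$

Both $D_B$ and $D_C$ have direct effect. So $D_A$ is effective by manipulation of $D_B$, through the paths $D_B\to D_C\to U_A$ and $D_A\to U_B$. But $U_C$ depends only on $D_C$, so (2) never holds for $C$, and every WD strategy for $C$ ignores $D_B$. Hence the distribution of $D_C$, and with it that of $U_A$, does not depend on the action of $A$. ∎

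## Conclusion

The completeness of the four patterns rests on one property of WD play: whatever can influence a decision through edges in use has an unblocked path to that decision's utility. Applied to the agent being influenced, this property yields a path whose shape selects the pattern. Applied to the sender of a signal, it yields the extra condition that signaling requires.

The proof also shows that a motivated decision has a pattern lying entirely in $H$. This is more than effectiveness demands, and it explains the example of Proposition 8, where the only route from $D_A$ to $U_A$ contains an edge outside $H$. A corrected converse would have to constrain the edges of a pattern as well as its decision nodes.
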